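\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Fb}{\overline{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title{On the reach of kernel type estimators in heavy tail inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tail probabilities beyond the range of the data are usually left to estimators that fit the tail index. This study asks whether a suitably designed kernel could estimate them without any fitting. Every sample mean of a nonrandom function of the observations is admitted as a kernel type estimator, and the distribution belongs to the Hall class with tail index in $[a,b]$.

The minimax relative mean squared error of these estimators at $x=n^\tau$ is determined for every $\tau>0$, up to powers of $\ln n$. A kernel can reach polynomially far beyond the sample if and only if $b<2a$. The convergence rate, the level at which the empirical distribution is first beaten, and the level at which consistency ends are given by elliptic integrals. The optimal kernel must change sign, and neither it nor any U-statistic of degree $o(\ln n)$ attains the plug-in rate. The Weibull class and the mean excess function are also treated.
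\end{abstract}

\section{Introduction}

The empirical distribution assigns probability zero to every level above the largest observation, and ordinary kernel smoothing does not repair this. Extreme value theory does, by fitting a generalized Pareto distribution (Smith 1987) or by plugging estimated parameters into a Pareto tail (Hall and Weissman 1997). Moriyama (2024) compared these two approaches with the kernel distribution estimator in the Hall and Weibull classes, in order to learn how extreme a target must be before the theory is needed.

That comparison concerns one kernel estimator, built from a symmetric density and a small bandwidth. It leaves open whether the weakness lies in this choice or in the kernel approach itself. This study therefore asks how far the \emph{best possible} kernel can reach. Let $X_1,\dots,X_n$ be iid positive random variables with distribution function $F$, and put $\Fb:=1-F$. A \emph{kernel type estimator} is any statistic
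\begin{equation}\label{lin}
\widehat p=\frac1n\sum_{i=1}^n K(X_i),
\end{equation}
where the Borel function $K$ may depend on $n$, on the target and on the class of distributions, but not on the data. This covers all nonrandom bandwidths and transformations, as well as asymmetric and higher order kernels. No parameter is estimated, so the same weights must serve every tail index in the class.

Such estimators are well understood on convex classes, where they are rate optimal for linear functionals under general conditions (Donoho and Liu 1991; Polyanskiy and Wu 2019). Cai and Low (2004) showed in a Gaussian model that this can fail on finite unions of convex sets. The Hall class with an unknown index is a union of a continuum of convex sets, and these results do not give its rate. The minimax theory of heavy tails (Hall and Welsh 1984; Drees 2001; Novak 2014) concerns unrestricted estimators. To our knowledge, the best rate of (\ref{lin}) has not been obtained, and no estimator of this form has been shown to be relatively consistent over such a class beyond the sample.

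Several ideas are borrowed. Extrapolation by signed linear weights goes back to Good and Toulmin (1956) in the species problem; see also Orlitsky et al.\ (2016). Polyanskiy and Wu (2019) analyse such weights by complex analysis. Our extremal problem is related to approximation by incomplete polynomials (Lorentz 1977). It is also related to approximation of a step function on two intervals, where the rate is likewise a critical value of a potential (Eremenko and Yuditskii 2011).

Section 2 gives the optimal rate for the tail probability. Section 3 compares it with those of other estimators, and Section 4 treats the mean excess function. All proofs are in the Appendix.

\section{Tail probability estimation}
\subsection{The kernel type approach}

Fix $0<a<b$, $\beta>0$, $B>0$ and $0<A_1<A_2<1$. Let $\mathcal H$ be the uniform Hall class of continuous distributions on $(0,\infty)$ such that
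\begin{equation}\label{hall}
|y^\alpha\Fb(y)-A|\le By^{-\beta}\quad(y\ge1)
\end{equation}
for some $\alpha\in[a,b]$ and $A\in[A_1,A_2]$. The target is $\Fb(x)$ at $x=n^\tau$, with $\tau>0$ fixed. It lies beyond the sample, in the sense that $n\Fb(x)\to0$, for the lightest tails of the class if $\tau>1/b$, and for all of them if $\tau>1/a$. The minimax relative mean squared error (MSE) of kernel type estimators is
$$R_n(\tau):=\inf_K\sup_{F\in\mathcal H}\E\big[(\widehat p/\Fb(x)-1)^2\big].$$
The choice $K=0$ gives $R_n(\tau)\le1$. Throughout, $c$ and $C$ are positive constants depending only on the class and on $\tau$, and $n$ is sufficiently large. Put
$$\delta:=\frac1{b+2\beta}.$$

Suppose first that $b<2a$. Define
$$\zeta(s):=-\cos\frac{\pi(s-b/2)}{b/2+\beta},\qquad
\rho(s):=\big|\{\zeta(s)-\zeta(a)\}\{\zeta(s)-\zeta(b)\}\big|^{1/2},$$
and, for $z\in[b/2,a]$,
$$P(z):=\int_z^a\frac{\zeta(s)-\zeta(z)}{\rho(s)}\dd s,\qquad
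Q(z):=\int_b^{b+\beta}\frac{\zeta(s)-\zeta(z)}{\rho(s)}\dd s,\qquad
T(z):=\frac{\delta Q(z)}{Q(z)-\beta}.$$
The integrand of $Q$ exceeds one and decreases in $z$. Hence $Q>\beta$, and $T$ increases continuously from $\tau_1:=T(b/2)$ to $\tau_2:=T(a)$. If $b\ge2a$, set $\tau_1=\tau_2:=1/b$. In both cases define
$$\psi(\tau):=\begin{cases}
1-b\tau&\text{if }\tau\le\tau_1,\\[1mm]
\dfrac{2\beta\delta\,P(z)}{Q(z)-\beta}&\text{if }\tau=T(z)\in(\tau_1,\tau_2),\\[3mm]
0&\text{if }\tau\ge\tau_2.
\end{cases}$$

\begin{theorem}\label{main}
For every $\tau>0$,
$$c(\ln n)^{-4}n^{-\psi(\tau)}\le R_n(\tau)\le C(\ln n)^{15}n^{-\psi(\tau)}.$$
If $\tau>\tau_2$, then $R_n(\tau)\to1$.
\end{theorem}

Thus above $\tau_2$ no kernel is asymptotically better than the estimate zero. The powers of $\ln n$ are not claimed to be sharp, and the theorem does not decide consistency at $\tau=\tau_2$.

\subsection{An optimal kernel}

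Let $\Fb_n$ be the empirical survival function. For $\tau\le\tau_1$ the upper bound is attained by $\Fb_n(x)$. For $\tau_1<\tau<\tau_2$ we use
\begin{equation}\label{est}
\widehat p_k(x):=\int_0^\infty k(r)\Fb_n(xe^{-r})\dd r,
\end{equation}
which is the kernel distribution estimator of the logarithmic data with a one-sided kernel $k$. Write $\widetilde k(s):=\int_0^\infty k(r)e^{sr}\dd r$ and
$$\mathcal J(k):=\{\widetilde k(a)-1\}^2+\int_a^b\widetilde k'(\alpha)^2\dd\alpha
+\int_0^\infty k(r)^2(1+r)^2\Big\{\frac{x^be^{br}}n+\frac{e^{2(b+\beta)r}}{x^{2\beta}}\Big\}\dd r.$$
The first two terms ask for unbiasedness at every Pareto law of the class. The last term penalizes the variance and the second order bias. It is a squared Hilbert norm in which the other terms are continuous, so $\mathcal J$ has a unique minimizer $k^*$. The proof shows that $\widehat p_{k^*}(x)$ attains the upper bound in Theorem \ref{main}. An optimal kernel is therefore found by solving a ridge regression problem that involves no data.

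\subsection{The plug-in approach}

As a benchmark, let $u=n^\delta$ and let $\widehat\alpha$ be the point of $[a,b]$ nearest to $\ln\{\Fb_n(u)/\Fb_n(eu)\}$, with $\widehat\alpha=a$ if $\Fb_n(eu)=0$. Index estimators of this form are used by Carpentier and Kim (2015).

\begin{proposition}\label{plug}
For every $\tau>\delta$, the relative MSE of $\Fb_n(u)(x/u)^{-\widehat\alpha}$ is at most $C(\ln n)^2n^{-2\beta\delta}$, uniformly on $\mathcal H$.
\end{proposition}

This is a version of a classical bound, with the power of $n$ found by Hall and Welsh (1984). Table 1 of Moriyama (2024) lists the square of this power for the plug-in estimator; only Proposition \ref{plug} is used here.

\section{Comparative study on tail probability estimators}

\begin{cor}\label{compare}
\textup{(i)} There is a $\tau>1/b$ with $R_n(\tau)\to0$ if and only if $b<2a$.

\textup{(ii)} If $b<2a$, then
$$\delta<\tau_1<\frac1b<\tau_2\le\delta\Big(1+\frac\beta{b-a}\Big),$$
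and $\psi(\tau)>\max(1-b\tau,0)$ for $\tau_1<\tau<\tau_2$. Moreover, $\tau_2\to\infty$ as $a\uparrow b$.

\textup{(iii)} For all $a<b$ and $\tau>\delta$, we have $\psi(\tau)<2\beta\delta$.
\end{cor}

So kernels can extrapolate exactly when the tail index is known to within a factor smaller than two. When they can, they beat the empirical distribution already inside the sample. However, the plug-in estimator is polynomially better than every kernel once $\tau>\delta$, however short $[a,b]$ is.

The factor two comes from the Cauchy--Schwarz inequality. The second moment of $K$ under the index $b$ essentially bounds its mean under the index $b/2$. If $b/2$ belongs to $[a,b]$, that mean is prescribed and the variance cannot be reduced.

The next result shows that negative weights are indispensable, and that polynomial corrections of low degree do not change the exponent.

\begin{proposition}\label{variants}
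\textup{(i)} If only $K\ge0$ is allowed, the minimax relative MSE is at least $c(\ln n)^{-1}n^{b\tau-1}$ for $\tau\le1/b$, and tends to one for $\tau>1/b$.

\textup{(ii)} Every U-statistic of degree $m\le n$ has maximal relative MSE at least $C^{-m}(\ln n)^{-4}n^{-\psi(\tau)}$ on $\mathcal H$. Hence the minimax relative MSE of U-statistics of a given degree $m=o(\ln n)$ is $n^{-\psi(\tau)+o(1)}$.
\end{proposition}

Part (i) applies to the usual kernel distribution estimator with any nonrandom bandwidth. Bandwidths computed from an estimated index are not of the form (\ref{lin}), and the lower bounds do not cover them. The rates are summarized in Table 1.

\begin{table}[ht]
\centering
\caption{Exponents of $1/n$ in the maximal relative MSE. A dash means inconsistency.}
\medskip
\begin{tabular}{|l||c|c|c|}\hline
&$\delta<\tau\le\tau_1$&$\tau_1<\tau<\tau_2$&$\tau>\tau_2$\\\hline
best nonnegative kernel&$1-b\tau$&$\max(1-b\tau,0)$&--\\
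best kernel&$1-b\tau$&$2\beta\delta P/(Q-\beta)$&--\\
plug-in (Proposition \ref{plug})&$2\beta\delta$&$2\beta\delta$&$2\beta\delta$\\\hline
\end{tabular}
\end{table}

The critical levels have a closed form when $\beta=a-b/2$. Then $\zeta(b)=-\zeta(a)=q:=\sin\{\pi(b-a)/(2a)\}$. Substituting $\zeta$ for $s$ gives
$$Q(z)=\frac a2\Big\{1-\frac{\zeta(z)}{\mathrm{AGM}(1,q)}\Big\},$$
where AGM is the arithmetic--geometric mean. Table 2 gives examples. In its last two rows $\tau_2>1/a$, so the kernel reaches beyond the sample for every member of the class. In the last row it consistently estimates probabilities as small as $n^{-1.6}$. The exponents are small, however, and the plug-in estimator remains much more accurate.

\begin{table}[ht]
\centering
\caption{Examples of the critical levels, and of the exponents at $\tau=1/b$}
\medskip
\begin{tabular}{|ccc||ccc|cc|}\hline
$a$&$b$&$\beta$&$b\delta$&$b\tau_1$&$b\tau_2$&best kernel&plug-in\\\hline
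3&4&1&0.67&0.93&1.10&0.03&0.33\\
5&6&2&0.60&0.86&1.27&0.06&0.40\\
9&10&4&0.56&0.79&1.63&0.10&0.44\\\hline
\end{tabular}
\end{table}

The Weibull class behaves differently, even when its shape $\kappa>0$ is known. Let $\mathcal W$ consist of the continuous distributions on $(0,\infty)$ such that, for some $\alpha\in[a,b]$,
$$|\exp(\alpha y^\kappa)\Fb(y)-1|\le B(1+y)^{-\beta}\quad(y\ge0).$$

\begin{proposition}\label{weibull}
Let $x=(\tau\ln n)^{1/\kappa}$ with $\tau>1/b$. For all $a<b$, the minimax relative MSE of kernel type estimators on $\mathcal W$ tends to one. The relative MSE of $\Fb_n(u)^{2b\tau}$, where $u^\kappa=(\ln n)/(2b)$, tends to zero uniformly on $\mathcal W$.
\end{proposition}

\section{Mean excess function estimation}

We return to $\mathcal H$ and $x=n^\tau$. The mean excess function is $e(x)=\Pi(x)/\Fb(x)$, where $\Pi(x):=\int_x^\infty\Fb(y)\dd y$. Its kernel estimator is a ratio of two statistics of the form (\ref{lin}). Theorem \ref{main} settles the denominator, and the numerator has the same rate.

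\begin{theorem}\label{mef}
Suppose $a>2$. Then Theorem \ref{main} remains true with $\Pi(x)$ in place of $\Fb(x)$. For $\tau_1<\tau<\tau_2$ the upper bound is attained by $\int_x^\infty\widehat p_{k^*}(y)\dd y$, where $k^*$ is the kernel designed for $x$. Consequently, for these $\tau$ and uniformly on $\mathcal H$,
$$\frac{\int_x^\infty\widehat p_{k^*}(y)\dd y}{\widehat p_{k^*}(x)}=e(x)\big\{1+O_P\big((\ln n)^{15/2}n^{-\psi(\tau)/2}\big)\big\}.$$
\end{theorem}

Thus the kernel formula for $e(x)$ can be consistent at thresholds that no observation exceeds. The ratio itself is not of the form (\ref{lin}), and no lower bound is claimed for it.

\section*{Appendix}

We write $L:=\ln n$, $I:=[a,b]$, $\psi:=\psi(\tau)$ and
$$\sigma_0:=\frac b2,\quad\sigma_1:=b+\beta,\quad D:=\sigma_1-\sigma_0=\frac1{2\delta},\quad v_0:=\frac{1-b\tau}2,\quad v_1:=\beta\tau.$$
Let $S:=\{s\in\mathbb C:\sigma_0<\re s<\sigma_1\}$. Its boundary consists of the \emph{left line} and the \emph{right line}.

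\subsection*{A.1 The potential and the proof of Corollary \ref{compare}}

\begin{lemma}\label{pot}
Suppose $b<2a$ and $z\in[\sigma_0,a]$. There is a subharmonic function $U_z$ on $\mathbb C$ with the following properties.

\textup{(a)} It is bounded on $\overline S$ and harmonic on $S\setminus I$. Also $U_z(\bar s)=U_z(s)$, and $|U_z(s)-U_z(s')|\le C|s-s'|^{1/2}$ whenever $|s-s'|\le1$.

\textup{(b)} It equals $0$ on $I$, equals $Q(z)-D$ for $\re s\le\sigma_0$, and equals $Q(z)+M(\re s-\sigma_1)$ for $\re s\ge\sigma_1$, with a constant $M>0$.

\textup{(c)} It is strictly increasing on $[\sigma_0,z]$ and strictly decreasing on $[z,a]$, and $U_z(z)=P(z)$.
\end{lemma}

\begin{proof}
The function $\zeta$ maps $S$ conformally onto $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, preserving the sign of the imaginary part. It maps the left line onto $(-\infty,-1]$ and the right line onto $[1,\infty)$. On $\overline S\setminus I$ put
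$$\Phi(s):=\frac{\zeta(s)-\zeta(z)}{\sqrt{\{\zeta(s)-\zeta(a)\}\{\zeta(s)-\zeta(b)\}}},$$
taking the branch of the root that is asymptotic to $\zeta$ at infinity. This root equals $-\rho$ on $[\sigma_0,a)$, equals $\rho$ on $(b,\sigma_1]$, and equals $\pm i\rho$ on the upper and lower sides of $I$. Furthermore,
\begin{equation}\label{grad}
|\Phi(s)|\le C(1+|s-a|^{-1/2}+|s-b|^{-1/2}),
\end{equation}
and $\Phi(\sigma+it)\to1$ uniformly in $\sigma$ as $|t|\to\infty$.

Since $\Phi$ is imaginary on both sides of $I$, the function $U_z(s):=\re\int_a^s\Phi$ is single valued, harmonic on $S\setminus I$, and zero on $I$. Since $\Phi$ is real on the two lines, $U_z$ is constant on each of them. Its value on the right line is $U_z(\sigma_1)=Q(z)$. Integrating along a horizontal segment at height $t\to\infty$ shows that its value on the left line is $Q(z)-D$. On $[\sigma_0,a]$,
\begin{equation}\label{realU}
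U_z(\sigma)=\int_\sigma^a\frac{\zeta(s)-\zeta(z)}{\rho(s)}\dd s,
\end{equation}
which proves (c).

Let $M$ be the supremum of $\Phi$ on the right line, and extend $U_z$ as in (b). Property (a) follows from (\ref{grad}) and $\Phi(\bar s)=\overline{\Phi(s)}$. The normal derivative of $U_z$ jumps by $\Phi\ge0$ across the left line, by $M-\Phi\ge0$ across the right line, and by $2\{\zeta-\zeta(z)\}/\rho\ge0$ across $I$. By (\ref{grad}), the endpoints of $I$ contribute nothing in Green's formula. Hence $\Delta U_z\ge0$ as a distribution.
\end{proof}

Using $U_z(\sigma_0)=Q(z)-D$ and $D\delta=1/2$, we obtain
\begin{equation}\label{ident}
\frac{v_1U_z(\sigma_0)}{Q(z)}-v_0=D\Big\{1-\frac\beta{Q(z)}\Big\}\{\tau-T(z)\}.
\end{equation}
For $b<2a$ define
$$V:=\begin{cases}
v_0U_{\sigma_0}/U_{\sigma_0}(\sigma_0)&\text{if }\tau\le\tau_1,\\
v_1U_z/Q(z)&\text{if }\tau=T(z)\in(\tau_1,\tau_2),\\
v_1U_a/Q(a)&\text{if }\tau\ge\tau_2.
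\end{cases}$$
Lemma \ref{pot} and (\ref{ident}) give
\begin{equation}\label{V}
V\ge v_0\text{ on the left line},\quad V\ge v_1\text{ on the right line},\quad V=0\text{ on }I,\quad\max_{[\sigma_0,a]}V=\psi/2.
\end{equation}
In the middle case both inequalities are equalities, and $V(z)=\psi/2$.

\begin{proof}[Proof of Corollary \ref{compare}]
Let $b<2a$. Clearly $\tau_1>\delta$. By (\ref{ident}), $1-bT(z)$ has the sign of $U_z(\sigma_0)$, which is positive for $z=\sigma_0$ and negative for $z=a$. Hence $\tau_1<1/b<\tau_2$. For $\sigma_0<z<a$, Lemma \ref{pot}(c) gives $V(z)>\max\{V(\sigma_0),V(a)\}$, that is, $\psi>\max(1-b\tau,0)$.

On $[\sigma_0,z]$ we have $\zeta(z)-\zeta\le\rho$. So (\ref{realU}) gives
$$P(z)\le U_z(\sigma_0)+z-\sigma_0=Q(z)-\beta-(b-z).$$
This proves (iii) on $(\tau_1,\tau_2)$. The other cases of (iii), including $b\ge2a$, follow from $1-b\delta=2\beta\delta$. Taking $z=a$ gives $Q(a)\ge\beta+b-a$, which is the upper bound on $\tau_2$. Finally,
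$$Q(a)=\int_b^{b+\beta}\Big\{\frac{\zeta(s)-\zeta(a)}{\zeta(s)-\zeta(b)}\Big\}^{1/2}\dd s$$
is continuous in $a$ and tends to $\beta$ as $a\uparrow b$, by dominated convergence. Thus $\tau_2$ is continuous in $a$ and tends to infinity. Part (i) follows from (ii) and Theorem \ref{main}, whose proof uses only (ii) and (iii).
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{main}: the lower bounds}

Fix $K$. Let $\varepsilon$ be the larger of $n^{-1/2}$ and the square root of its maximal relative MSE. We may suppose $\varepsilon\le1$. Every lower bound obtained below is of larger order than $n^{-1/2}$, so it also holds for the root MSE itself. No constant depends on $K$. Define
$$G(s):=sx^s\int_1^\infty K(y)y^{-s-1}\dd y,\qquad J(\sigma):=x^\sigma\int_1^\infty|K(y)|y^{-\sigma-1}\dd y,$$
so that $|G(s)|\le|s|J(\re s)$.

\begin{lemma}\label{mellin}
The function $G$ is analytic for $\re s>a/2$, and
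\begin{align}
|G(\alpha)-1|&\le\varepsilon(1+Cx^{\alpha-b})&&(\alpha\in I),\label{onI}\\
J(\sigma)&\le CL^{1/2}\varepsilon n^{v_0}&&(|\sigma-\sigma_0|\le1/L),\label{left}\\
|G(s)-1|&\le C|s|\varepsilon n^{v_1}&&(|\re s-\sigma_1|\le1/L).\label{right}
\end{align}
\end{lemma}

\begin{proof}
Every distribution in this proof spreads its remaining mass uniformly on $(0,1)$. Put $\mu:=\int_0^1K$. If $\Fb(y)=Ay^{-\alpha}$ for $y\ge1$, then
$$\E\widehat p/\Fb(x)=G(\alpha)+(A^{-1}-1)x^\alpha\mu,$$
and this is within $\varepsilon$ of one. Comparing $A=A_1$ with $A=A_2$ at $\alpha=b$ gives $|\mu|\le C\varepsilon x^{-b}$. Then (\ref{onI}) follows.

For the same distributions, $\E K(X_1)^2\le(n\varepsilon^2+4)\Fb(x)^2$. Hence
$$N_\alpha:=\Big(\int_1^\infty K(y)^2y^{-\alpha-1}\dd y\Big)^{1/2}\le C\varepsilon n^{1/2}x^{-\alpha}\qquad(\alpha\in I).$$
The finiteness of $N_a$ gives the analyticity of $G$. For $\sigma\ge\sigma_0-1/L$, the Cauchy--Schwarz inequality on $[1,x^2]$ and on $[x^2,\infty)$ yields
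$$\int_1^\infty|K(y)|y^{-\sigma-1}\dd y\le CL^{1/2}N_b+Cx^{a-b}N_a\le CL^{1/2}\varepsilon n^{1/2}x^{-b}.$$
Since $x^{1/L}=e^\tau$, this proves (\ref{left}).

For (\ref{right}), put $\alpha=b-1/L$, so that $\re s\ge\alpha+\beta$. For $\xi\in\mathbb C$ with $|\xi|=1$, consider
$$\Fb(y)=A_1y^{-\alpha}+\eta\re(\xi y^{-s}/s)\qquad(y\ge1),$$
where $\eta:=\frac a2\min(A_1,1-A_1,B)$. The density is positive, $\Fb(1)<1$, and (\ref{hall}) holds, so $F\in\mathcal H$. The bias is
$$F(1)\mu+A_1x^{-\alpha}\{G(\alpha)-1\}+\eta\re\big[\xi x^{-s}\{G(s)-1\}/s\big].$$
The bias and its first two terms are $O(\varepsilon x^{-\alpha})$. Maximizing the third term over $\xi$ gives (\ref{right}).
\end{proof}

\emph{The case $b\ge2a$.} Here $\sigma_0\in I$, so (\ref{onI}) and (\ref{left}) give
$$1-\varepsilon-o(1)\le|G(\sigma_0)|\le CL^{1/2}\varepsilon n^{v_0}.$$
Thus $\varepsilon^2\ge cL^{-1}n^{b\tau-1}$ if $\tau\le1/b$, and $\varepsilon\to1$ if $\tau>1/b$.

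\emph{The case $b<2a$.} We bound $G'$ on the boundary of $S\setminus I$. Cauchy's estimate on discs of radius $1/L$, with (\ref{left}) and (\ref{right}), gives
$$|G'(s)|\le CL^{3/2}|s|\varepsilon n^{v_0}\ \text{ on the left line},\qquad
|G'(s)|\le CL|s|\varepsilon n^{v_1}\ \text{ on the right line}.$$
For $\sigma\ge\sigma_0$ we have $J(\sigma)\le x^{\sigma-\sigma_0}J(\sigma_0)$. Hence $|G|\le n^C$ on a fixed ellipse with foci $a$ and $b$. The Chebyshev coefficients of $G-1$ on $I$ are therefore at most $n^Ce^{-cj}$, where $j$ is the degree. Truncating the series gives a polynomial $p$ of degree $O(L)$ with $|G-1-p|+|G'-p'|\le1/n$ on $I$. By (\ref{onI}), $|p|\le C\varepsilon$ on $I$. Markov's inequality for polynomials then gives $|G'|\le CL^2\varepsilon$ on $I$.

By these bounds and (\ref{V}), the function
$$\ln|G'(s)/s|-LV(s)-\ln(CL^2\varepsilon)$$
is nonpositive at all finite boundary points of $S\setminus I$. It is subharmonic on $S\setminus I$ and, for each $n$, bounded above. By the Phragm\'en--Lindel\"of principle it is nonpositive throughout. In particular $|G'|\le CL^2\varepsilon n^{\psi/2}$ on $[\sigma_0,a]$. Since $v_0\le\psi/2$,
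$$1-C\varepsilon\le|G(a)|\le|G(\sigma_0)|+\int_{\sigma_0}^a|G'|\le CL^2\varepsilon n^{\psi/2}.$$
This proves $\varepsilon^2\ge cL^{-4}n^{-\psi}$.

Now let $\tau>\tau_2$. By continuity there is an $a'\in(a,b)$ such that $\tau$ also exceeds the value of $\tau_2$ for the interval $[a',b]$. Let $V_*$ be the function $V$ for that interval. Then $V_*(a)<0$ by Lemma \ref{pot}(c). By Lemma \ref{mellin}, $|G(s)/s|\le CL^{1/2}n^{V_*(s)}$ on the boundary of $S\setminus[a',b]$, and hence also inside. So $G(a)\to0$, and (\ref{onI}) gives $\varepsilon\to1$.\qed

\subsection*{A.3 Proof of Theorem \ref{main}: the upper bound}

The relative MSE of $\Fb_n(x)$ is at most $Cn^{b\tau-1}$, and that of zero is one. It remains to treat $\tau=T(z)$ with $\sigma_0<z<a$.

\emph{Step 1: the criterion bounds the risk.} After enlarging $B$, inequality (\ref{hall}) holds for all $y>0$. Also $\Fb(y)\le Cy^{-\alpha}$ for all $y>0$. Write $\mathcal J=\mathcal J(k)$. By the Cauchy--Schwarz inequality,
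$$\sup_I|\widetilde k-1|\le C\mathcal J^{1/2},\qquad
\int|k|e^{\sigma_0r}\dd r\le(nx^{-b}\mathcal J)^{1/2},\qquad
\int|k|e^{\sigma_1r}\dd r\le x^\beta\mathcal J^{1/2}.$$
Since $\alpha\le b$ and $r\ge0$, it follows that for all $y\ge x$
\begin{align}
|\E\widehat p_k(y)-\Fb(y)|&\le Cy^{-\alpha}(\mathcal J^{1/2}+x^{-\beta}),\label{bias}\\
\{\operatorname{Var}\widehat p_k(y)\}^{1/2}&\le n^{-1/2}\int|k(r)|\Fb(ye^{-r})^{1/2}\dd r\le C(xy)^{-\alpha/2}\mathcal J^{1/2},\label{sd}
\end{align}
where (\ref{sd}) uses Minkowski's inequality. Hence the relative MSE at $x$ is at most $C(\mathcal J+x^{-2\beta})$. Corollary \ref{compare}(ii) and (iii) give $x^{-2\beta}\le n^{-\psi}$. It therefore suffices to find one $k$ with $\mathcal J(k)\le CL^{15}n^{-\psi}$.

\emph{Step 2: an entire function of size $n^{V/2}$.} We use Theorem 4.4.2 of H\"ormander (1990) in one variable. It states that if $\varphi$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-\varphi}<\infty$, then $\bar\partial w=h$ has a solution with
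$$\int|w|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|h|^2e^{-\varphi}.$$
Here integrals are over the plane. In a fixed disc around $z$, write $V=\re\Psi$ with $\Psi$ analytic. Let $\chi$ be a smooth cutoff function supported in this disc and equal to one near $z$. Apply the theorem with $\varphi=LV$ and $h=e^{L\Psi/2}\bar\partial\chi/(s-z)$, for which the right side does not depend on $n$. Then $f:=\chi e^{L\Psi/2}-(s-z)w$ is entire, and
$$|f(z)|^2=n^{\psi/2},\qquad\int|f|^2n^{-V}(1+|s|^2)^{-3}\le C.$$
By Lemma \ref{pot}(a), $LV$ has bounded oscillation on discs of radius $L^{-2}$. The mean value inequality on these discs gives
\begin{equation}\label{fbound}
|f(s)|^2\le CL^4(1+|s|)^6n^{V(s)}\qquad(s\in\mathbb C).
\end{equation}
As $V$ is smooth near $z$, (\ref{fbound}) and Cauchy's estimate give $|f'|\le CL^3n^{\psi/4}$ for $|s-z|\le1/(2L)$. Consequently
\begin{equation}\label{flower}
|f(s)|^2\ge n^{\psi/2}/4\qquad(|s-z|\le cL^{-3}).
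\end{equation}

\emph{Step 3: the kernel.} Put
$$g(s):=f(s)\overline{f(\bar s)}\,e^s\Big(\frac{e^s-1}s\Big)^8.$$
This function is entire and nonnegative on $\mathbb R$. By (\ref{fbound}), for $s=\sigma+it$,
\begin{equation}\label{gbound}
|g(s)|\le CL^4(1+|s|)^{-2}e^\sigma(1+e^\sigma)^8n^{V(s)}.
\end{equation}
By Cauchy's theorem, the real continuous function
$$\phi(r):=\frac1{2\pi}\int_{\mathbb R}g(\sigma+it)e^{-(\sigma+it)r}\dd t$$
does not depend on $\sigma$. Use (\ref{gbound}) and Lemma \ref{pot}(b), and let $\sigma\to-\infty$ and $\sigma\to+\infty$. This shows that $\phi$ vanishes outside $[1,CL]$. Taking $\sigma=\sigma_0$ and $\sigma=\sigma_1$ gives
$$|\phi(r)|e^{\sigma_jr}\le CL^4n^{v_j}\qquad(j=0,1).$$
Fourier inversion gives $g(s)=\int\phi(r)e^{sr}\dd r$. Since $g\ge0$ on $\mathbb R$, (\ref{flower}) implies
$$Z:=\int\frac{\phi(r)}re^{ar}\dd r=\int_{-\infty}^ag(\sigma)\dd\sigma\ge cL^{-3}n^{\psi/2}.$$

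Let $k(r):=\phi(r)/(rZ)$. Then $\widetilde k(a)=1$. On $I$ we have $V=0$, so $|\widetilde k'|=g/Z\le CL^7n^{-\psi/2}$. Moreover,
$$(1+r)|k(r)|e^{\sigma_jr}\le CL^7n^{v_j-\psi/2}\qquad(j=0,1).$$
The support of $k$ has length $O(L)$, while $x^b/n=n^{-2v_0}$ and $x^{-2\beta}=n^{-2v_1}$. Hence $\mathcal J(k^*)\le\mathcal J(k)\le CL^{15}n^{-\psi}$.\qed

\subsection*{A.4 Proofs of the remaining results}

\begin{proof}[Proof of Proposition \ref{plug}]
For $j=0,1$ put $\xi_j:=\Fb_n(e^ju)/\{A(e^ju)^{-\alpha}\}-1$. Then
$$\E\xi_j^2\le C(u^b/n+u^{-2\beta})\le Cn^{-2\beta\delta}.$$
If both $|\xi_j|\le1/L$, then $|\widehat\alpha-\alpha|\le C(|\xi_0|+|\xi_1|)$, and the relative error is at most $CL(|\xi_0|+|\xi_1|)+Cx^{-\beta}$. By Bernstein's inequality, the complementary event has probability at most $4\exp(-cn^{2\beta\delta}/L^2)$. On that event the relative error is at most $Cx^b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{variants}]
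(i) The case $b\ge2a$ is in A.2, so let $b<2a$. For $K\ge0$ we have $J(\alpha)=G(\alpha)/\alpha$. With $\theta:=(b-a)/(b-\sigma_0)$, H\"older's inequality and Lemma \ref{mellin} give
$$\{1-\varepsilon-o(1)\}/a\le J(a)\le J(\sigma_0)^\theta J(b)^{1-\theta}\le C(L^{1/2}\varepsilon n^{v_0})^\theta.$$
Both claims follow.

(ii) Let the U-statistic have symmetric kernel $h$ and maximal relative MSE $\varepsilon^2<\infty$. Let $\mathcal H'$ be the class with $A_1$ replaced by $A':=(A_1+A_2)/2$, and let $F_0$ be uniform on $(0,1)$. Fix a nondegenerate compact interval $\Lambda\subset(A_1/A',1)$. For $F\in\mathcal H'$ and $\lambda\in\Lambda$, the mixture $F_\lambda:=(1-\lambda)F_0+\lambda F$ belongs to $\mathcal H$. The functions
$$\vartheta(\lambda):=\int h\dd F_\lambda^{\otimes m},\qquad
K_\lambda(y):=m\Big\{\int h(y,\cdot)\dd F_\lambda^{\otimes(m-1)}-\vartheta(\lambda)\Big\}$$
are polynomials in $\lambda$ of degree at most $m$, with values in $\mathbb R$ and $L^2(F)$ respectively. The variance of the U-statistic under $F_\lambda$ is at least that of its first projection, $n^{-1}\int K_\lambda^2\dd F_\lambda$ (Hoeffding 1948). So on $\Lambda$,
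$$|\vartheta(\lambda)-\lambda\Fb(x)|\le\varepsilon\Fb(x),\qquad\|K_\lambda\|_{L^2(F)}\le Cn^{1/2}\varepsilon\Fb(x).$$
By Chebyshev expansion, the value and derivative at zero of such a polynomial are at most $C^m$ times its supremum on $\Lambda$. Since $\vartheta'(0)=\int K_0\dd F$, we obtain
$$\Big|\int K_0\dd F-\Fb(x)\Big|\le C^m\varepsilon\Fb(x),\qquad\|K_0\|_{L^2(F)}\le C^mn^{1/2}\varepsilon\Fb(x).$$
The function $K_0$ does not depend on $F$. It thus defines a kernel type estimator with relative MSE at most $C^m\varepsilon^2$ on $\mathcal H'$, and Theorem \ref{main} for $\mathcal H'$ gives the lower bound. The matching upper bound holds because (\ref{lin}) is a U-statistic of every degree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weibull}]
The second claim holds because $\Fb(u)\ge cn^{-1/2}$, so that $\Fb_n(u)\exp(\alpha u^\kappa)\to1$ in every moment, uniformly on $\mathcal W$.

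For the first claim, transform the data by $y\mapsto\exp(y^\kappa)$. The target level becomes $x=n^\tau$. Let $K$ have maximal relative MSE at most one, define $G$ as in A.2, and put $H(s):=x^{-s}G(s)$. The transformed class contains the Pareto laws $\Fb(y)=y^{-\alpha}$, $y\ge1$, for $\alpha\in I$. Hence $|H(b)|\le2x^{-b}$, and the proof of (\ref{left}) gives
$$|H(s)|\le C|s|L^{1/2}n^{1/2}x^{-b}\qquad(\re s\ge b/2).$$
Fix $\theta>0$ and put $d:=b+\theta$; constants may now depend on $\theta$. For a small $\eta>0$, the class also contains
$$\Fb(y)=y^{-b}+\eta\re\{\xi(y^{-s}-y^{-d})/s\}\qquad(y\ge1)$$
for all $\re s=d$ and $|\xi|=1$. The bias at these laws gives $|H(s)-H(d)|\le C|s|x^{-b}$ on the line $\re s=d$.

Apply the three lines theorem to $\{H(s)-H(d)\}/s$ on $b/2\le\re s\le d$, at the point $s=b$. It yields $|H(d)|\le CL^{1/2}n^{\theta/b}x^{-b}$. Therefore $|G(s)/s|\le CL^{1/2}n^{\theta(\tau+1/b)}$ on $\re s=d$. On $\re s=b/2$ we have $|G(s)/s|\le CL^{1/2}n^{v_0}$, with $v_0<0$. Fix $\alpha$ with $\max(a,b/2)<\alpha<b$. A second application of the three lines theorem gives
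$$|G(\alpha)|\le CL^{1/2}n^{2v_0(b-\alpha)/b+\theta(\tau+1/b)},$$
which tends to zero if $\theta$ is small. The relative bias $G(\alpha)-1$ at this Pareto law thus tends to $-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mef}]
We have $\Pi(x)\asymp x^{1-\alpha}$ uniformly on $\mathcal H$. For $\tau\le\tau_1$, the statistic $n^{-1}\sum_i(X_i-x)_+$ has relative MSE at most $Cx^b/n$, because $a>2$. For $\tau\ge\tau_2$, use zero. For $\tau_1<\tau<\tau_2$, integrate (\ref{bias}) and (\ref{sd}) over $y\ge x$; the integrals converge because $a>2$. This gives the upper bound and the statement on the ratio.

For the lower bounds, form $G$ and $J$ from $K/x$, which estimates $\Pi(x)/x$. A term $y^{-s}$ in $\Fb$ contributes $x^{-s}/(s-1)$ to this target. The proof of Lemma \ref{mellin} therefore gives (\ref{left}) unchanged. It gives (\ref{onI}) and (\ref{right}) for $(s-1)G(s)$, with $|s|^2$ in place of $|s|$. The rest of A.2 applies to $(s-1)G(s)$, on dividing by $s^2$ instead of $s$.
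\end{proof}

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32, 552--576.
\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.} 19, 668--701.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.
\item Eremenko, A. and Yuditskii, P. (2011). Polynomials of the best uniform approximation to sgn$(x)$ on two intervals. \emph{J. Anal. Math.} 114, 285--315.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
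\item Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, 289--302. Academic Press.
\item Moriyama, T. (2024). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906.
\item Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.
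\item Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Ann. Statist.} 15, 1174--1207.
\end{description}

\end{document}
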